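# Limits of rank-based density ratio estimation when both distributions are known

Claude

*Autonomous unpublished manuscript*

**Abstract**

The beta kernel density ratio estimator uses the data only through ranks. We study the smallest weighted mean integrated squared error that a rank estimator can have at a given pair of distributions, when it may be tailored to that pair. For every ratio bounded away from zero and infinity, and all sample sizes $n,m$, this floor is given by an energy of Mumford–Shah type. The formula holds up to constants for monotone ratios. In general it holds up to a logarithmic factor, which cannot be removed. Over ratios with fixed positive lower and upper bounds and a fixed bound on the total variation, the reference density being unrestricted, the largest floor has order $\min\{N^{-3/5}M^{-1/5},M^{-1/2}\}$, where $N=\min(n,m)$ and $M=n+m$. For $m=n$ this is $n^{-4/5}$. We also construct one fixed pair, with a linear ratio, at which every rank estimator has error at least a constant times $M^{-4/5}(\log M)^{-2}$.

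Keywords: density ratio; ranks; lower bound; beta kernel; Mumford–Shah functional

MSC: 62G07; 62G20; 62G30

## 1. Introduction

Consider independent samples $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_m$ with distribution functions $F_X,F_Y$ and densities $f_X=gf_Y$ and $f_Y$. The variable $F_Y(X_1)$ has density $r=g\circ F_Y^{-1}$ on $(0,1)$, and $g=r\circ F_Y$ almost everywhere with respect to $F_Y$. From this identity, Ćwik and Mielniczuk (1989) obtained a kernel density ratio estimator (KDRE) of the form

$$\widehat g(x)=\frac1n\sum_{i=1}^nW\big(\widehat F_Y(X_i),\widehat F_Y(x)\big),$$

where $\widehat F_Y$ is the empirical distribution function. Reflected kernels $W$ were studied by Ćwik and Mielniczuk (1993) and Gijbels and Mielniczuk (1995). Igarashi (2019) used the beta kernel of Chen (1999) and obtained the order $n^{-4/5}+m^{-4/5}$ for the weighted mean integrated squared error

$$\mathrm{MISE}[\widehat g]=\mathrm E\int\{\widehat g(x)-g(x)\}^2f_Y(x)\,dx .$$

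The smoothness assumption stated there is that $g$ has two continuous derivatives. The bias calculation also uses continuity of $r''$ on $[0,1]$, which restricts $f_Y$.

In density estimation, bias corrections make the beta kernel faster for smoother targets (Igarashi (2016)). One may ask how much any modification of a KDRE can achieve. Call $\widehat g$ a *rank estimator* if $\widehat g(x)$ is a function of the ordering of $(x,X_1,\ldots,X_n,Y_1,\ldots,Y_m)$. This covers every choice of $W$, cross-validated smoothing parameters, and nonlinear corrections built from such estimators. Define the *rank floor* of the pair $(f_X,f_Y)$ by

$$\rho_{n,m}=\inf\{\mathrm{MISE}[\widehat g]\mid\widehat g\text{ is a rank estimator}\}.$$

The infimum is taken with the pair held fixed, so the estimator may use full knowledge of both distributions. A lower bound on $\rho_{n,m}$ therefore applies to all rank estimators at the same pair.

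We determine the floor in terms of

$$\Psi_r(a,b)=\inf_{J,\psi}\left\{\int_0^1(r-\psi)^2+a\int_0^1d_J\,\psi'^2+b|J|\right\}.$$

Here $J$ is a finite subset of $(0,1)$, $d_J(t)$ is the distance from $t$ to $J\cup\{0,1\}$, and $\psi$ is locally absolutely continuous on $(0,1)\setminus J$. Apart from the weight $d_J$, this is the one-dimensional functional of Mumford and Shah (1989).

Put $N=\min(n,m)$ and $M=n+m$, and let $g$ be bounded away from zero and infinity. We show that $\rho_{n,m}$ has the order of $\Psi_r(1/M,1/N)$ if $g$ is monotone, and is within a factor $\log M$ of that order in general. Under uniform bounds on $g$, $1/g$ and the variation of $g$, the worst floor for $m=n$ has exact order $n^{-4/5}$, and a linear $g$ attains it. Consequently, no smoothness assumption on $g$ alone allows a rank estimator to improve the exponent $4/5$.

Existing optimality results for density ratios are minimax statements. Holzmann and Meister (2026), sharpening earlier work such as Kpotufe (2017), obtained the minimax rate $N^{-2s/(2s+1)}$ for $s$-Hölder ratios on the line, under a local lower mass condition on $f_Y$. Such lower bounds come from not knowing the pair, and they say nothing about $\rho_{n,m}$.

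The closest earlier results known to us concern one sample. The conditional expectation of a square integrable score given the rank converges to that score in mean square (Hájek and Šidák (1967, Chapter V)), so $\rho_{0,m}\to0$. Its rate is related to approximation by Bernstein–Durrmeyer polynomials, which is described by $K$-functionals (Ditzian and Totik (1987), Chen et al. (1993)). With two samples, the interleaving of the $X$'s and $Y$'s carries further information about location. Quantifying that information is the problem solved here.

Section 2 gives the one-sample bounds in the form we need. Section 3 contains the two-sample results, Section 4 gives examples, and Section 5 concludes. The results of Sections 3 and 4 are proved in the Appendix.

## 2. Rank floor for one sample

Write $\|\cdot\|$ for the norm of $L^2(0,1)$, let $d(t)=\min(t,1-t)$, and put

$$\mathcal K(f,\tau)=\inf_\psi\left\{\|f-\psi\|^2+\tau\int_0^1d(t)\psi'(t)^2dt\right\},$$

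where $\psi$ is locally absolutely continuous. Then $\mathcal K(\cdot,\tau)^{1/2}$ is a seminorm dominated by $\|\cdot\|$, and $\mathcal K(f,\lambda\tau)\le\max(1,\lambda)\mathcal K(f,\tau)$. The Cauchy–Schwarz inequality gives

$$\int_0^\delta\{\psi(t)-\psi(\delta)\}^2dt\le\int_0^\delta\log\frac\delta t\,dt\int_0^\delta t\psi'(t)^2dt=\delta\int_0^\delta t\psi'(t)^2dt,\tag{1}$$

and likewise at the other endpoint.

**Theorem 1** *Let $T_1<\cdots<T_k$ be uniform order statistics, $k\ge1$, and let $Q(x)=T_{\lceil kx\rceil}$. For measurable $f:(0,1)\to[0,A]$, put $\Delta=\|f\circ Q-f\|^2$ and $\mathcal K=\mathcal K(f,1/k)$. With an absolute constant $C$,*

$$\frac{\mathcal K}2\le\frac1k\sum_{i=1}^k\mathrm{Var}[f(T_i)]\le\mathrm E[\Delta]\le C\mathcal K,\qquad\mathrm E[\Delta^2]\le C\mathcal K\left(\mathcal K+\frac{A^2}k\right).$$

**Proof** Let $U$ be one of the $k$ unordered observations and $R$ its rank. Put $\mu_i=\mathrm E[f(T_i)]$ and $\psi(t)=\mathrm E[\mu_R\mid U=t]$. Given $U=t$, the variable $R-1$ is binomial with parameters $(k-1,t)$. The Cramér–Rao inequality yields

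$$\frac1k\sum_i\mathrm{Var}[f(T_i)]=\mathrm E[\{f(U)-\mu_R\}^2]=\|f-\psi\|^2+\mathrm E[\mathrm{Var}[\mu_R\mid U]]\ge\|f-\psi\|^2+\frac1k\int_0^1t(1-t)\psi'(t)^2dt.$$

This proves the first inequality. The second holds because the mean minimizes the mean squared error.

For the upper bounds, fix $\mathcal K'>\mathcal K$ and take $\psi$ whose energy is at most $\mathcal K'$. Truncate it to $[0,A]$, and replace it on $\{d<1/(2k)\}$ by its values at $1/(2k)$ and $1-1/(2k)$. By (1), its energy is then at most $2\mathcal K'$. With $\chi=f-\psi$,

$$\Delta\le3\|\chi\circ Q\|^2+3\|\chi\|^2+3\|\psi\circ Q-\psi\|^2 .$$

The variable $\|\chi\circ Q\|^2=k^{-1}\sum_i\chi(T_i)^2$ has mean $\|\chi\|^2$ and variance at most $A^2\|\chi\|^2/k$. By the Cauchy–Schwarz inequality,

$$\|\psi\circ Q-\psi\|^2\le\int_0^1\psi'(t)^2S(t)\,dt,\qquad S(t)=\int_0^1|Q(x)-x|\,\mathbf 1\{t\text{ is strictly between }x\text{ and }Q(x)\}\,dx.$$

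Let $G$ be the empirical distribution function. When the indicator equals one, $x$ lies between $t$ and $G(t)$, and $Q(x)$ lies between $t$ and $Q(t)$. Hence

$$S(t)\le|G(t)-t|\{|G(t)-t|+|Q(t)-t|\}.$$

Suppose $d(t)\ge1/(2k)$. The binomial fourth moment gives $\mathrm E[\{G(t)-t\}^4]\le5\{d(t)/k\}^2$. The variable $Q(t)$ has a log-concave beta density, and so has bounded kurtosis. Its mean is within $1/k$ of $t$, and its variance is at most $3d(t)/k$. Thus $\mathrm E[\{Q(t)-t\}^4]\le C\{d(t)/k\}^2$, and $\mathrm E[S(t)^2]^{1/2}\le Cd(t)/k$.

Minkowski's inequality now gives $\mathrm E[\|\psi\circ Q-\psi\|^4]^{1/2}\le C\mathcal K'$. Both upper bounds follow as $\mathcal K'\downarrow\mathcal K$. $\square$

Taking $f=r$ and $k=m+1$, with $U$ as the point of evaluation, shows that $\rho_{0,m}$ has the order of $\mathcal K(r,1/(m+1))$. The optimal rule $\mu_R$ is itself a beta kernel average of $r$.

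## 3. Rank floor for two samples

We work under the following assumptions.

A1. The two samples are independent, each is i.i.d., and $n,m\ge1$.

A2. $f_X=gf_Y$ with $1/L\le g\le L$ for a constant $L\ge1$.

Positive constants $c,C$ may change from line to line. They depend only on $L$, and on the variation bound $V$ where one is imposed. We write $\asymp$ for two-sided bounds with such constants.

### 3.1. Bounds for every pair of distributions

It is convenient to make the sample sizes random. Put

$$\pi=\frac nM,\qquad\kappa=\frac NM,\qquad H=\pi F_X+(1-\pi)F_Y,\qquad\varphi=g\circ H^{-1}.$$

Draw $\nu\ge1$ independent observations, each from $F_X$ with label 1 with probability $\pi$, and otherwise from $F_Y$ with label 0. Applying $H$ and sorting gives uniform order statistics $T_1<\cdots<T_\nu$. Given these, the sorted labels $\xi_1,\ldots,\xi_\nu$ are independent, with

$$\Pr(\xi_i=1\mid T)=\eta(\varphi(T_i)),\qquad\eta(z)=\frac{\pi z}{\pi z+1-\pi}.$$

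The floor in this model is

$$\rho^*(\nu)=\frac1\nu\sum_{i=1}^\nu\mathrm E\big[\mathrm{Var}[\varphi(T_i)\mid\xi_1,\ldots,\xi_\nu]\big].$$

**Lemma 2** (i). *We have $\rho_{n,m}\le2L\rho^*(\lceil M/4\rceil)$.*

(ii). *For every integer $\lambda\ge8$,*

$$\rho^*(\lambda M+1)\le L\rho_{n,m}+Ce^{-\lambda/8}\Psi_r(1/M,1/N).$$

**Lemma 3** *We have $\rho^*(\nu)\ge c\Psi_r(1/\nu,1/(\kappa\nu))$.*

**Lemma 4** (i). *We have $\rho^*(\nu)\le C\Psi_r(1/\nu,\log(\nu+1)/(\kappa\nu))$.*

(ii). *If $r$ is monotone, then $\rho^*(\nu)\le C\Psi_r(1/\nu,1/(\kappa\nu))$.*

(iii). *If $r$ has total variation at most $V$, then, for every integer $l\ge0$,*

$$\rho^*(\nu)\le C\left(\frac{2^{-3l/2}}{\nu^{1/2}}+\frac{2^l-1}{\kappa\nu}\right).$$

Together, these lemmas give the main result.

**Theorem 5** *Under A1 and A2,*

$$c\,\Psi_r\!\left(\frac1M,\frac1N\right)\le\rho_{n,m}\le C\,\Psi_r\!\left(\frac1M,\frac{\log M}N\right).$$

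*If $g$ is monotone, then*

$$\rho_{n,m}\asymp\Psi_r\!\left(\frac1M,\frac1N\right).$$

For example, (1) with $\delta=1/2$ gives $\mathcal K(r,1/M)\ge\|r-1\|^2/(2M)$, while any nonempty $J$ costs at least $1/N$. So $\rho_{n,m}\ge c\|r-1\|^2/M$ for every pair. If $r$ is locally absolutely continuous, the choice $J=\emptyset$, $\psi=r$ gives $\rho_{n,m}\le CM^{-1}\int d(t)r'(t)^2dt$. Thus a fixed nonconstant $r\in C^1[0,1]$ has a floor of order $1/M$. The next subsection shows that a smooth $g$ can have a much larger one.

### 3.2. Worst case over ratios of bounded variation

Where $f_Y$ is small, a gradual increase of $g$ becomes a steep step of $r$. The following lemma gives the cost of such steps.

**Lemma 6** *Let $r$ be nondecreasing, $\ell\ge4a>0$ and $\sigma=(a\ell)^{1/2}/4$. Suppose that $(u_j-\ell,u_j+\ell)$, $j=1,\ldots,k$, are disjoint subintervals of $(0,1)$, and that $r(u_j+\sigma)-r(u_j-\sigma)\ge h>0$ for all $j$. Then*

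$$\Psi_r(a,b)\ge k\min\{b,\ h^2(a\ell)^{1/2}/6\}.$$

**Theorem 7** *Fix $L\ge2$ and $V\ge1$. Let $\mathcal P$ be the set of pairs satisfying A2 whose ratio has total variation at most $V$. For all $n,m\ge1$,*

$$\sup_{\mathcal P}\rho_{n,m}\asymp\begin{cases}N^{-3/5}M^{-1/5},&M\le N^2,\\ M^{-1/2},&M\ge N^2.\end{cases}$$

*The lower bound is attained with $g(x)=1+x/2$ on $(-1,1)$ and a positive, infinitely differentiable $f_Y$, which depends on $(n,m)$ and is bounded by an absolute constant.*

The same order therefore holds for any subclass of $\mathcal P$ that restricts only $g$ and contains this linear function.

The exponent has a simple interpretation. Consider $k$ equally spaced steps of height $1/k$. Counting observations from a neighbouring step locates a step to within $(kM)^{-1/2}$, while the change in label frequency locates it to within $k^2/N$. These agree when $k\asymp(N^2/M)^{1/5}$, and each step then contributes $1/N$. Second derivatives play no part in the resulting exponent $4/5$.

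## 4. Examples

The pair in Theorem 7 changes with the sample sizes. A single pair is almost as difficult.

**Theorem 8** (i). *There is an even, bounded density $f_Y$ on $(-1,1)$, positive and infinitely differentiable there, such that the pair with $g(x)=1+x/2$ satisfies*

$$\rho_{n,m}\ge cM^{-4/5}(\log M)^{-2}\qquad\text{for all }n,m\ge1.$$

(ii). *Every fixed pair satisfying A2 with monotone $g$ has $\rho_{n,n}=o(n^{-4/5})$.*

Part (ii) shows that some factor tending to zero is necessary in part (i).

The pair in part (i) is easy for estimators that use the observed values. Any linear ratio has the form $1+\theta(x-\mathrm E[Y_1])$ with $\theta=(\mathrm E[X_1]-\mathrm E[Y_1])/\mathrm{Var}[Y_1]$. Inserting sample moments, and truncating the estimate of $\theta$ to $[-1,1]$, gives MISE $O(1/N)$ at this pair.

The second example shows that the logarithm in Theorem 5 is needed without monotonicity.

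**Theorem 9** *For all large $n$, there is a pair satisfying A2 with $L=2$ for which*

$$\Psi_r\!\left(\frac1{2n},\frac1n\right)\le\frac2n,\qquad\rho_{n,n}\ge\frac{c\log n}n.$$

## 5. Conclusion

For ratios bounded away from zero and infinity, the error forced by using ranks has been determined at every pair of distributions, up to constants for monotone ratios and up to a logarithm otherwise. If $f_Y$ is unrestricted, no rank estimator improves the exponent $4/5$ of the beta KDRE, even when the ratio is linear and both distributions are known. A better exponent requires either assumptions that involve $f_Y$, such as smoothness of $r$, or the observed values themselves.

The estimators in our upper bounds depend on the pair, and serve to show that the lower bounds are sharp. Ratios that vanish or are unbounded are not covered by the two-sample results.

## Appendix. Proofs

For an interval $I\subset(0,1)$, let $f_I$ be the restriction of $f$ to $I$, rescaled affinely to $(0,1)$. Put

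$$e_f(I)=|I|\,\mathcal K\!\left(f_I,\frac1{\nu|I|}\right)=\frac1\nu\inf_\psi\left\{\nu|I|\,\|f_I-\psi\|^2+\int_0^1d(t)\psi'(t)^2dt\right\}.\tag{A1}$$

A change of variables gives

$$\Psi_f(1/\nu,b)=\inf_J\Big\{\sum_Ie_f(I)+b|J|\Big\},$$

where $I$ runs over the components of $(0,1)\setminus J$. Three elementary facts will be used.

- The functions $\varphi$ and $g\circ F_X^{-1}$ are obtained from $r$ by increasing changes of variable with derivatives in $[1/L,L]$. Their functionals $\Psi$ and $\mathcal K$ therefore agree with those of $r$ up to constants.

- Since $\kappa/2\le\pi(1-\pi)\le\kappa$, we have, for $z\in[1/L,L]$,

$$\eta'(z)\asymp\kappa,\qquad\eta(z)\{1-\eta(z)\}\asymp\kappa.\tag{A2}$$

- If $f$ is monotone with oscillation at most $h$ on $I$, then

$$e_f(I)\le2h^2(|I|/\nu)^{1/2}.\tag{A3}$$

To verify (A3), extend $f_I$ to the right by its limit at 1, and let $\psi(t)$ be its average over $[t,t+\delta]$. Both $|\psi-f_I|$ and $\delta|\psi'|$ are bounded by $|f_I(t+\delta)-f_I(t)|$, whose squared integral is at most $h^2\delta$. Hence $\mathcal K(f_I,\delta^2)\le2h^2\delta$.

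From now on, $Q$ and $G$ are the empirical quantile and distribution functions of $T_1,\ldots,T_\nu$. Given $J=\{t_1<\cdots<t_k\}$, let

$$\Sigma_J=\{s\in\mathbb R^k\mid0\le s_1\le\cdots\le s_k\le1\},$$

with the conventions $t_0=s_0=0$ and $t_{k+1}=s_{k+1}=1$. For $s\in\Sigma_J$, let $q_s$ map each nonempty $(s_j,s_{j+1}]$ affinely and increasingly onto $(t_j,t_{j+1}]$. When $J$ is empty, $q_s$ is the identity.

**Lemma A.1** *Let $\widehat s_j=G(t_j)$. For bounded measurable $f$,*

$$\mathrm E[\|f\circ Q-f\circ q_{\widehat s}\|^2]\le C\sum_Ie_f(I).$$

**Proof** Condition on the number $\nu_I$ of observations in $I$. If $\nu_I=0$, the interval contributes nothing. Otherwise, by Theorem 1, its expected contribution is at most

$$C\frac{\nu_I}\nu\mathcal K(f_I,1/\nu_I)\le\frac C\nu\left\{\nu_I\|f_I-\psi\|^2+\int_0^1d(t)\psi'(t)^2dt\right\}$$

for every $\psi$. Use $\mathrm E[\nu_I]=\nu|I|$, and then minimize over $\psi$. $\square$

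The next lemma is a standard penalized selection bound, in the spirit of Barron and Cover (1991), with the localization of Le Cam (1973) and Birgé (1983). We identify a vector in $\mathbb R^\nu$ with a step function on $\nu$ equal cells of $(0,1]$.

**Lemma A.2** *There is $c_0=c_0(L)>0$ with the following property. Let $\mathcal F$ be a finite indexed family of measurable functions with values in $[1/L,L]$. Suppose that weights $p_f\in(0,1]$ satisfy*

$$\sum_{f\in\mathcal F}p_f\exp(-c_0\kappa\nu\|f-z\|^2)\le1\qquad\text{for all }z\in L^2(0,1).$$

*Then*

$$\rho^*(\nu)\le C\,\mathrm E\left[\min_{f\in\mathcal F}\left\{\|f-\varphi\circ Q\|^2+\frac{\log(1/p_f)}{\kappa\nu}\right\}\right].$$

**Proof** Condition on $T$, and put $z=\varphi\circ Q$ and $h_f=\{\eta(f)-\eta(z)\}/\kappa$. By (A2), $|h_f|\asymp|f-z|$ and $|h_f|\le C$. Up to a term free of $f$, the observable quantity $(\nu/\kappa)\|\xi-\eta(f)\|^2$ equals

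$$\Gamma_f=\kappa\nu\|h_f\|^2-2\nu\langle\xi-\eta(z),h_f\rangle.$$

The variable $\nu\langle\xi-\eta(z),h_f\rangle$ is a sum of independent, centred, uniformly bounded terms, with total variance at most $C\kappa\nu\|h_f\|^2$. Hence, for a sufficiently small $\theta=\theta(L)>0$,

$$\mathrm E\big[\exp(\theta\kappa\nu\|h_f\|^2/2-\theta\Gamma_f)\big]\le\exp(-\theta\kappa\nu\|h_f\|^2/4)\le\exp(-c_0\kappa\nu\|f-z\|^2).$$

Let $\widehat f$ minimize $\theta\Gamma_f-\log p_f$; it is a function of $\xi$ alone. Multiply the last display by $p_f$, sum over $f$, and apply Jensen's inequality. This gives

$$\frac{\theta\kappa\nu}2\mathrm E[\|h_{\widehat f}\|^2]\le\mathrm E[\theta\Gamma_{\widehat f}-\log p_{\widehat f}]\le\min_f\{\theta\kappa\nu\|h_f\|^2-\log p_f\}.$$

Finally, average over $T$ and use $\rho^*(\nu)\le\mathrm E[\|\widehat f-z\|^2]$. $\square$

The logarithms are removed by the following packing bound. Its constant depends neither on the function nor on the positions of the knots.

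**Lemma A.3** *There is an absolute constant $A_0\ge1$ with the following property. Let $v$ be bounded and monotone, $|J|=k\ge1$ and $\delta>0$. Then $\{v\circ q_s\mid s\in\Sigma_J\}$ contains a finite $\delta$-net $\mathcal F$ such that*

$$\sum_{f\in\mathcal F}\exp(-k\|f-z\|^2/\delta^2)\le A_0^k\qquad\text{for all }z\in L^2(0,1).$$

**Proof** We may take $v$ nondecreasing. Let $P_j$ be the law of $v(U)$ for $U$ uniform on $(t_j,t_{j+1})$. Then $v\circ q_s$ is almost everywhere the quantile function of $\sum_j(s_{j+1}-s_j)P_j$, a law that is affine in $s$. So

$$D(s,s')=\|v\circ q_s-v\circ q_{s'}\|$$

is the quadratic Wasserstein distance between two such laws (Villani (2003, Theorem 2.18)). Mixing couplings shows that $D^2$ is convex in each argument.

Let $\mathcal F$ be any $\delta$-separated subset, and let $x\ge1$. Suppose that some element of $\mathcal F$, with parameter $s^0$, lies within $x\delta$ of $z$. The parameters of all such elements belong to

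$$B=\{s\in\Sigma_J\mid D(s,s^0)\le2x\delta\}.$$

This set is convex. It has positive volume, since it contains $s^0+t(\Sigma_J-s^0)$ for small $t>0$.

Put $t=(9x)^{-2}$. For $s\in B$, the set $s+t(B-s)$ lies in $B$ and has volume $t^k\mathrm{vol}(B)$. By convexity of $D^2$, its points are within $D$-distance $t^{1/2}\cdot4x\delta<\delta/2$ of $s$. These sets are therefore disjoint for distinct elements of $\mathcal F$, and

$$|\{f\in\mathcal F\mid\|f-z\|\le x\delta\}|\le(9x)^{2k}.$$

In particular, a maximal $\delta$-separated set is finite, and it is a $\delta$-net. Summing over shells proves the assertion with $A_0=\sum_{x=1}^\infty81x^2e^{-(x-1)^2}$. $\square$

**Proof of Lemma 2** The sorting permutation is independent of $(T,\xi)$. By symmetry, $\rho^*(\nu)$ is thus the least mean squared error for predicting $g$ at the last of the $\nu$ observations from the ordering and all labels. Given the labels, this is a rank floor with weight $f_X$ or $f_Y$. These weights differ by a factor of at most $L$, so

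$$L^{-1}\mathrm E[\rho_{B,B'}]\le\rho^*(\nu)\le L\,\mathrm E[\rho_{B,B'}],\tag{A4}$$

where $B$ is binomial with parameters $(\nu-1,\pi)$ and $B'=\nu-1-B$. The floor is nonincreasing in each sample size, because observations may be ignored.

(i). Here $\mathrm E[B]\le n/4$ and $\mathrm E[B']\le m/4$. Markov's inequality gives $\Pr(B\le n,\ B'\le m)\ge1/2$, and (A4) applies.

(ii). Chernoff's bound gives $\Pr(B<n\text{ or }B'<m)\le2e^{-\lambda N/8}$. At least one of $B,B'$ is always at least $M$. Using only that sample, Theorem 1 and a change of variable give $\rho_{B,B'}\le C\mathcal K(r,1/M)$.

Next, $\mathcal K(r,1/M)\le L^2$ and $\Psi_r(1/M,1/N)\ge\min\{\mathcal K(r,1/M),1/N\}$. Hence $\mathcal K(r,1/M)\le L^2N\Psi_r(1/M,1/N)$. Insert these bounds in (A4), noting that $Ne^{-\lambda N/8}\le e^{-\lambda/8}$. $\square$

**Proof of Lemma 3** Put $b=1/(\kappa\nu)$ and $e=e_\varphi$. We have $e(I)\le L^2|I|$. Moreover, $e(I)$ is continuous in the endpoints of $I$, by the properties of $\mathcal K$ and the $L^2$-continuity of $I\mapsto\varphi_I$.

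Starting from 0, make a cut at the first point of $(0,1)$ where the current interval has $e(I)=b$, and repeat. There are finitely many cuts, and the last interval has $e(I)\le b$. If there are $j\ge1$ cuts, then $\Psi_\varphi(1/\nu,b)\le(2j+1)b$, and we keep the first $j$ intervals. If there are none, we keep $(0,1)$. In both cases the retained intervals satisfy

$$e(I)\le b,\qquad\nu|I|\ge L^{-2},\qquad\sum_Ie(I)\ge\Psi_\varphi(1/\nu,b)/3.\tag{A5}$$

Reveal the number of observations in every interval of the partition. This can only lower the risk, and it makes the intervals independent.

Fix a retained $I$ containing $k\ge1$ observations, and put $\mathcal K=\mathcal K(\varphi_I,1/k)$. Let $Z\in\mathbb R^k$ list the values of $\varphi$ at these ordered observations. Let $Z'$ be an independent copy, let $D=|Z-Z'|^2$, and let $P_Z$ be the law of the labels given $Z$. Theorem 1 yields

$$\mathrm E[D]\ge k\mathcal K,\qquad\mathrm E[D^2]\le Ck\mathcal K(k\mathcal K+1).\tag{A6}$$

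The second bound uses $D\le2k(\Delta+\Delta')$, where $\Delta$ and $\Delta'$ belong to the two copies. By (A2) and the chi-square bound on Kullback–Leibler divergence, $\mathrm{KL}(P_Z,P_{Z'})\le C\kappa D$.

We average a two-point bound over $(Z,Z')$, an idea going back to Ziv and Zakai (1969). Recall that $\sum\min(P,P')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov (2009, Lemma 2.6)). If $\mathcal K>0$, every estimator $\widehat Z$ satisfies

$$\begin{aligned}\mathrm E[|\widehat Z-Z|^2]&\ge\tfrac14\mathrm E\Big[D\sum_\xi\min\{P_Z(\xi),P_{Z'}(\xi)\}\Big]\ge\tfrac18\mathrm E[De^{-C\kappa D}]\\&\ge\tfrac18\mathrm E[D]\exp\left(-C\kappa\frac{\mathrm E[D^2]}{\mathrm E[D]}\right)\ge\tfrac18k\mathcal K\,e^{-C\kappa(k\mathcal K+1)}.\end{aligned}$$

The third step is Jensen's inequality under the law weighted by $D$, and the fourth is (A6). The final bound is trivial if $\mathcal K=0$.

Now $k$ is binomial with mean $x=\nu|I|\ge L^{-2}$. The Paley–Zygmund and Markov inequalities give

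$$\Pr\big(x/2<k\le8(1+L^2)x\big)\ge\frac1{8(1+L^2)}.$$

On this event, (A1) and (A5) give $k\mathcal K\asymp\nu e(I)\le1/\kappa$. So $I$ contributes at least $c\nu e(I)$ to $\nu\rho^*(\nu)$. Summing and using (A5) completes the proof. $\square$

**Proof of Lemma 4** (i). Fix $J$. Apply Lemma A.2 to the functions $\varphi\circ q_s$ with $\nu s\in\mathbb Z^{|J|}$, each with weight $(\nu+1)^{-|J|}$. Lemma A.1 gives

$$\rho^*(\nu)\le C\left\{\sum_Ie_\varphi(I)+\frac{|J|\log(\nu+1)}{\kappa\nu}\right\}.$$

Take the infimum over $J$.

(ii). The preceding display covers $J=\emptyset$. For $|J|=k\ge1$, take the net of Lemma A.3 with $v=\varphi$ and $\delta^2=k/(c_0\kappa\nu)$. The weights $p_f=A_0^{-k}$ satisfy the hypothesis of Lemma A.2. With Lemma A.1, we obtain $\rho^*(\nu)\le C\{\sum_Ie_\varphi(I)+k/(\kappa\nu)\}$.

(iii). Let $v(t)\in[0,V]$ be the variation of $\varphi$ on $(0,t]$, so that

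$$|\varphi(t)-\varphi(t')|\le|v(t)-v(t')|.\tag{A7}$$

Let $J_0=\emptyset$. For $j\ge1$, choose a set $J_j$ of $2^j$ points containing those where $v$ crosses the levels $iV2^{-j}$, $0<i<2^j$. On each component of $(0,1)\setminus J_j$, the oscillation of $v$ is at most $V2^{-j}$. By (A3) and the Cauchy–Schwarz inequality,

$$\sum_Ie_v(I)\le C\delta_j^2,\qquad\text{where }\delta_j^2=2^{-3j/2}\nu^{-1/2}.$$

Let $\mathcal F_0=\{v\}$, and let $\mathcal F_j$ be the net of Lemma A.3 for $(v,J_j,\delta_j)$. For each chain $(f_0,\ldots,f_l)\in\mathcal F_0\times\cdots\times\mathcal F_l$, fix a representation $f_l=v\circ q_s$. Assign to the chain the candidate $\varphi\circ q_s$ and the weight

$$p=\prod_{j=1}^lA_0^{-2^j}\exp\left(-\frac{2^j\|f_j-f_{j-1}\|^2}{\delta_j^2}\right).$$

Summing successively over $f_l,\ldots,f_1$ shows that the weights total at most one.

Consider the chain in which each $f_j$ is nearest to $v\circ Q$. Lemma A.1 gives $\mathrm E[\|f_j-v\circ Q\|^2]\le C\delta_j^2$. Since $\delta_{j-1}\asymp\delta_j$, it follows that $\mathrm E[\log(1/p)]\le C(2^l-1)$. By (A7), the candidate of this chain has mean squared distance at most $C\delta_l^2$ from $\varphi\circ Q$. Lemma A.2 gives the result. $\square$

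**Proof of Theorem 5** The upper bounds follow from Lemma 2 (i) and Lemma 4 (i) and (ii), since $\nu=\lceil M/4\rceil$ satisfies $\nu\asymp M$ and $\kappa\nu\asymp N$.

For the lower bound, write $\Psi=\Psi_r(1/M,1/N)$. Lemmas 3 and 2 (ii) give

$$\frac c\lambda\Psi\le\rho^*(\lambda M+1)\le L\rho_{n,m}+Ce^{-\lambda/8}\Psi,$$

with constants free of $\lambda$. Choose $\lambda=\lambda(L)$ large enough to absorb the last term. $\square$

**Proof of Lemma 6** Fix $(J,\psi)$ and $u=u_j$. If $J$ meets $(u-\ell,u+\ell)$, this interval costs at least $b$. Otherwise $d_J\ge\ell/2$ on $E=[u-3\sigma,u+3\sigma]$, because $\sigma\le\ell/8$.

Put $\chi=r-\psi$. For $t\in[u-3\sigma,u-\sigma]$, monotonicity gives $r(t+4\sigma)-r(t)\ge h$, so

$$h^2\le3\chi(t)^2+3\chi(t+4\sigma)^2+12\sigma\int_E\psi'^2.$$

Integrating over these $t$ yields

$$2\sigma h^2\le3\int_E\chi^2+24\sigma^2\int_E\psi'^2\le3\int_E(\chi^2+ad_J\psi'^2).$$

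Thus the interval costs at least $2\sigma h^2/3=h^2(a\ell)^{1/2}/6$. Sum over $j$. $\square$

**Proof of Theorem 7** For the upper bound, use Lemmas 2 (i) and 4 (iii). Take $l=0$ if $M\ge N^2$, and $2^l\asymp(N^2/M)^{1/5}$ otherwise.

For the lower bound, fix an even, 1-periodic, infinitely differentiable $\omega:\mathbb R\to[0,1]$ that equals 1 near the integers and 0 on $[1/4,3/4]$. Put $\omega_\zeta=\zeta+(1-\zeta)\omega$ for $0<\zeta<1$. Let $k=\lceil(N^2/M)^{1/5}\rceil\le M$, and let $f_Y(x)$ be proportional to $\omega_\zeta(kx)$ on $(-1,1)$. Since $f_Y$ is even, $f_X(x)=(1+x/2)f_Y(x)$ is a density.

Each of the $2k$ periods has mass $1/(2k)$, distributed symmetrically about its midpoint. Across the middle half of a period, $g$ increases by $1/(4k)$, while the mass of that half tends to zero with $\zeta$. For small enough $\zeta$, Lemma 6 therefore applies to the images of the periods under $F_Y$, with $\ell=h=1/(4k)$ and $a=1/(16M)$. Hence

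$$\Psi_r(1/M,1/N)\ge\Psi_r(a,1/N)\ge ck\min\{N^{-1},k^{-5/2}M^{-1/2}\}.$$

This has the asserted order in both regimes, and Theorem 5 completes the proof. $\square$

**Proof of Theorem 8** (i). For $j\ge1$, divide $[1-1/j,1-1/(j+1)]$ into $2^j$ periods of length $\tau_j=2^{-j}/\{j(j+1)\}$. On this block, take the function

$$\omega_{\zeta_j}\big((x-1+1/j)/\tau_j\big),\qquad\zeta_j=2^{-4j}.$$

Extend evenly to $(-1,1)$ and normalize to obtain $f_Y$. It is bounded and positive. It is also smooth, being constant near every junction of blocks.

Let $m=n$ be large, and take the largest $j$ with $\tau_j\ge n^{-1/5}$. Then $\tau_j\asymp n^{-1/5}$ and $2^j\asymp n^{1/5}(\log n)^{-2}$. Each period of block $j$ has mass $2\ell\asymp\tau_j$. With $a=1/(2n)$, we have $\ell\ge4a$ and $\sigma\asymp n^{-3/5}$.

The middle half of a period has mass $O(\zeta_j)=o(\sigma)$, and $g$ increases by $\tau_j/4$ across it. Lemma 6 and Theorem 5 give

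$$\rho_{n,n}\ge c2^j\min\{n^{-1},\tau_j^{5/2}n^{-1/2}\}\ge cn^{-4/5}(\log n)^{-2}.$$

Monotonicity of the floor extends this to all $n\ge2$ with a smaller constant, and gives $\rho_{n,m}\ge\rho_{M,M}$ in general.

(ii). Suppose that $r$ is nondecreasing; the other case is symmetric. Fix $\epsilon\in(0,1)$. By the Lebesgue decomposition of the measure $dr$, we can write $r=r_1+r_2+r_3$ with nondecreasing summands. Here $r_1$ is Lipschitz, $r_2$ has variation at most $\epsilon$, and $dr_3$ is carried by finitely many open intervals of total length at most $\epsilon$.

Let $J$ contain the endpoints of those intervals. Add at most $2k$ points so that, on each component, $r_2$ and $r_3$ oscillate by at most $\epsilon/k$ and $L/k$. For large $k$ there are at most $3k$ components. We have $e_r\le3(e_{r_1}+e_{r_2}+e_{r_3})$. With $\nu=2n$, (A3) and the Cauchy–Schwarz inequality give

$$\Psi_r\!\left(\frac1{2n},\frac1n\right)\le\frac{C_\epsilon+3k}n+\frac{C(\epsilon^2+\epsilon^{1/2})}{k^{3/2}n^{1/2}},$$

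where $C_\epsilon$ depends on $r$ and $\epsilon$ only. Taking $k=\lceil(\epsilon n)^{1/5}\rceil$ and using Theorem 5 gives $\limsup_n n^{4/5}\rho_{n,n}\le C\epsilon^{1/5}$. Let $\epsilon\to0$. $\square$

**Proof of Theorem 9** Put $\nu=16n+1$ and $w=(\log\nu)/(4\nu)$. Let $I$ be the interval of length $w$ centred at $1/2$. On $(0,1)$, take $f_X=2p$ and $f_Y=2(1-p)$, where $p=0.6$ on $I$ and $p=p_0=(0.5-0.6w)/(1-w)$ elsewhere.

For large $n$, we have $p_0\in[0.4,0.5]$. Then A2 holds with $L=2$, $H$ is uniform, and the two values of $g$ differ by at least $1/2$. Placing $J$ at the two jumps of $r$ gives the bound on $\Psi_r$.

Let $A=\{i\mid T_i\in I\}$, with law $\Pi$. Let $P_0$ be the law of $\nu$ independent Bernoulli$(p_0)$ labels. Write $\Lambda_A\le2^{|A|}$ for the likelihood ratio of the labels given $A$ with respect to $P_0$, and put $\Lambda=\sum_A\Pi(A)\Lambda_A$.

Draw $A'$ from the posterior, independently of $A$ given $\xi$. The joint probability of $(A,A',\xi)$ is $\Pi(A)\Pi(A')\Lambda_A\Lambda_{A'}P_0(\xi)/\Lambda$. Therefore $\Pr(\Lambda\le1/4)\le1/4$, and

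$$\Pr(A\cap A'\ne\emptyset,\ \Lambda>1/4)\le4\,\mathrm E[|A|2^{|A|}]\max_i\Pr(T_i\in I)\le C\nu we^{\nu w}\cdot\nu^{1/2}w\to0.$$

Here we used that $|A|$ is binomial with parameters $(\nu,w)$, and that every $T_i$ has density at most $C\nu^{1/2}$ on $[1/4,3/4]$.

Also $\Pr(|A|\ge\nu w/2)\to1$. For large $n$, it follows that $|A\triangle A'|\ge\nu w/2$ with probability at least $1/2$. A conditional variance is half the mean squared difference of two conditionally independent copies, so

$$\nu\rho^*(\nu)\ge\tfrac18\mathrm E[|A\triangle A'|]\ge c\log\nu.$$

Finally, Lemma 2 (ii) with $\lambda=8$ gives $2\rho_{n,n}\ge\rho^*(\nu)-C/n$. $\square$
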